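# Convergence of Best Responses in Congestion Games of Size Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a symmetric congestion game with non-decreasing latencies and at most two resources per strategy, a state of minimum potential can be found by a matching algorithm. We show that natural best-response dynamics do not share this tractability, even when the latencies are affine and the strategies are the edges of disjoint odd cycles. With $n$ players and $m$ resources, always making a move of largest gain can take $2^{\Omega(n+m)}$ moves, which is optimal up to the constant in the exponent. Letting a uniformly random unhappy player move can take $2^{\Omega((n+m)^{1/13})}$ moves with high probability. For both dynamics, predicting the final equilibrium is PSPACE-hard. If the players have two strategy sets instead of one, there are states from which every improving sequence to an equilibrium has length $2^{\Omega(n+m)}$.

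## 1 Introduction

In a congestion game, each player selects a set of resources and pays for each of them a latency that depends on its number of users. Rosenthal [12] showed that every improving move lowers a potential function. A pure Nash equilibrium can therefore be obtained either by minimizing the potential centrally, or by letting the players move until nobody wants to.

Bilò, Fanelli, Gourvès, Tsoufis and Vinci [3] classified the complexity of the first approach by the *size* of the game, that is, the largest number of resources in a strategy. For non-decreasing latencies, minimization is polynomial for size one and for symmetric games of size two. It is NP-hard for general games of size two and for symmetric games of size three. They also asked for the worst-case convergence time of better and best responses in games of constant size.

For size one, all improving sequences have polynomial length [9]. This leaves symmetric games of size two as the only class in the classification where minimization is easy and the speed of the dynamics is unknown. The usual route to lower bounds does not reach this class. Making a game symmetric as in [5] adds a resource to every strategy, and the algorithm of [3] excludes PLS-hardness unless all of PLS is polynomial. Moreover, a cheap strategy intended for one player is open to all the others.

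**Our contribution.** We prove lower bounds for games of size two with affine latencies in which every resource belongs to only two strategies.

- In symmetric games, the *largest-gain* dynamics can take $2^{\Omega(n+m)}$ moves (Theorem 1). No improving sequence is longer than $2^{2n+m}$, so this answers the question of [3] for the class, up to the constant in the exponent.
- In symmetric games, the *random* dynamics can take $2^{\Omega((n+m)^{1/13})}$ moves with high probability (Theorem 2).
- In symmetric games, predicting the outcome is PSPACE-complete for the largest-gain dynamics and PSPACE-hard for the random one (Theorem 3).
- With two types of players, there are states from which every improving sequence to an equilibrium has length $2^{\Omega(n+m)}$ (Theorem 4).

To our knowledge, no superpolynomial lower bound was known for symmetric games of size two under any order of moves. We do not decide whether such games always admit *some* short improving sequence to an equilibrium. Table 1 summarizes the situation.

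| | largest gain | random | best possible order |
|---|---|---|---|
| size 1 | polynomial [9] | polynomial [9] | polynomial [9] |
| size 2, symmetric | $2^{\Theta(\nu)}$ (Theorem 1) | $2^{\Omega(\nu^{1/13})}$ (Theorem 2) | open |
| size 2, two types | $2^{\Theta(\nu)}$ (Theorem 4) | $2^{\Theta(\nu)}$ (Theorem 4) | $2^{\Theta(\nu)}$ (Theorem 4) |

*Table 1: Worst-case number of moves to an equilibrium with non-decreasing latencies, where $\nu=n+m$.*

All the constructions use the fact that edges cannot cover every vertex of an odd cycle exactly once. The defective vertex behaves like the hand of a dial, and the latencies can give each position of the hand an arbitrary energy. A player who changes cycle turns two dials at once, so one dial can wind up another.

**Further related work.** Fabrikant, Papadimitriou and Talwar [5] proved that computing a pure equilibrium is PLS-complete in general. Ackermann, Röglin and Vöcking [2] showed that best responses converge quickly for matroid strategy sets, and can be exponentially slow in asymmetric games built from any inclusion-free non-matroid family. They also constructed symmetric network games with states from which all best-response sequences are exponentially long. This is the closest earlier separation between minimization and dynamics, but its strategies have unbounded size. Chien and Sinclair [4] proved fast convergence to *approximate* equilibria for symmetric games with bounded jumps, a class that contains our symmetric instances.

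For Max-Cut on graphs of degree four, all improving sequences from a suitable cut can be exponentially long [10, 11]. Heimann, Hoang and Hougardy [8] recently obtained the same for binary Boolean constraints of degree three. Degree-four Max-Cut can be encoded as a congestion game of size two, but with a different strategy set for every player. Theorem 4 needs only two.

We borrow several general ideas. Layers that run the next layer twice are standard in such constructions [8, 10]. Ackermann and Röglin [1] tracked overloaded and underloaded resources on a cycle in player-specific singleton games. Friedmann, Hansen and Zwick [7] used long chains of moves to control a random pivoting rule. Theorem 3 is analogous to the result of Fearnley and Savani [6] on Dantzig's simplex rule.

## 2 Preliminaries

**The model.** A congestion game has $n$ players and $m$ resources. Player $i$ has an explicitly listed set $S_i$ of strategies, each of which is a set of resources. The game is *symmetric* if all the sets $S_i$ coincide, and has *two types* if there are two distinct sets among them. In a state $\mathbf s$, the *congestion* $n_r(\mathbf s)$ is the number of users of resource $r$, and each of them pays $\ell_r(n_r(\mathbf s))$ for it. The latency $\ell_r$ is *affine* if $\ell_r(x)=\alpha_rx+\beta_r$ for $x\ge1$, with $\alpha_r,\beta_r\ge0$. Coefficients are integers written in binary.

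A *cycle game* is a game with affine latencies whose resources and strategies are the vertices and edges of a disjoint union of odd cycles. It has size two.

**Improving moves and dynamics.** The *gain* of a move is the decrease in the mover's cost. It equals the decrease in Rosenthal's potential
$$\Phi(\mathbf s)=\sum_r\sum_{j=1}^{n_r(\mathbf s)}\ell_r(j).$$
A move is *improving* if its gain is positive. A player who has an improving move is *unhappy*, and an *equilibrium* is a state with no unhappy player.

The *largest-gain dynamics* repeatedly makes an improving move whose gain is maximum over all players. The *random dynamics* repeatedly picks a uniformly random unhappy player, who plays a best response.

The potential depends only on the congestions. In a game of size two, an improving sequence therefore visits at most $\binom{2n+m}{m}\le2^{2n+m}$ states.

**Problem statement.** An instance of PREDICTION consists of a game, an initial state and a resource $r$. The question is whether $r$ has congestion two in the equilibrium reached by the dynamics. For the random dynamics, this event is promised to have probability at least $3/4$ or at most $1/4$. For definiteness ties are broken lexicographically, but our lower bounds hold for any tie-breaking.

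## 3 Cycle games as systems of dials

A *dial* consists of an odd integer $\mu\ge5$ and a height function $h:\mathbb Z_{2\mu}\to\mathbb Z_{\ge0}$. A *configuration* of a family of dials gives each dial a position in its set $\mathbb Z_{2\mu}$. Its *energy* is the sum of the heights of these positions. A dial is called *odd* or *even* according to its current position. There are two kinds of moves:

- in a *slide*, one dial moves by $\pm2$;
- in a *trade*, one odd dial and one even dial each move by $\pm1$.

**Lemma 1.** Given a family of dials and an initial configuration, one can construct in polynomial time a symmetric cycle game, with a cycle of length $\mu$ for each dial, and an initial state with the following property. The improving sequences from that state correspond to the sequences of energy-decreasing slides and trades, and each gain equals the decrease in energy. Each slide is made by a unique player on the cycle of the sliding dial, and each trade by a unique player on the cycle of the odd dial.

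*Proof.* Let $H$ be one more than the maximum energy. For a dial $(\mu,h)$, create resources $v\in\mathbb Z_\mu$ and strategies $\{v,v+1\}$. Let $v^-$ and $v^+$ be the even and the odd element of $\mathbb Z_{2\mu}$ congruent to $v$ modulo $\mu$. Let $\ell_v$ be the affine function with
$$\ell_v(1)=5H-h(v^-),\qquad \ell_v(2)=7H+h(v^+).$$
Its slope is positive, and so is its constant term $3H-2h(v^-)-h(v^+)$.

Position $v^-$ is represented by congestion $0$ on $v$ and $1$ on the rest of the cycle. Position $v^+$ is represented by congestion $2$ on $v$ and $1$ on the rest. The first is realized by $(\mu-1)/2$ players on a matching. The second is realized by $(\mu+1)/2$ players, who occupy the two edges at $v$ and a matching of the remaining vertices. The incidence matrix of an odd cycle is nonsingular, so these realizations are unique up to renaming the players. Call a state *regular* if it represents a position on every cycle. The initial configuration determines $n$ and a regular initial state.

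Put
$$G_v(x)=\sum_{j=1}^x\bigl(\ell_v(j)-6H\bigr)-\bigl(\ell_v(1)-6H\bigr).$$
The congestions always sum to $2n$, so $\Phi$ differs from $\sum_vG_v(n_v)$ by a constant. We have
$$G_v(0)=H+h(v^-),\quad G_v(1)=0,\quad G_v(2)=H+h(v^+),\quad G_v(x)\ge H|x-1|.$$
Suppose there are $d$ dials. In a regular state, $\sum_vG_v(n_v)$ equals $dH$ plus the energy, which is less than $(d+1)H$. In any state, the total congestion on each cycle is even, so $\sum_v|n_v-1|\ge1$ on each cycle. Equality holds on all cycles only in regular states. Every other state thus has $\sum_vG_v(n_v)\ge(d+1)H$, and improving moves preserve regularity.

Consider a move between regular states, and write $e_v$ for the unit vector of $v$. If the player changes cycle, the cycle she leaves passes from some $v^+$ to some $w^-$. It loses the congestion $e_v+e_w$, so $w=v\pm1$. The reverse happens on the cycle she enters, so the move is a trade. If she stays on her cycle, its congestion changes by $\pm(e_w-e_v)$. Her two edges then share a resource and $w=v\pm2$, so the move is a slide.

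Conversely, a slide or trade changes the congestion vector by one edge minus another. By nonsingularity, it changes the edge occupancies in the same way. It is therefore the move of the unique player on the latter edge. ∎

**Tracks.** We specify dials by *tracks*. A track is a cyclic word of steps $\mathsf S(g)$, of length two, and $\mathsf T(g)$, of length one. The integer $g$ is the gain of the step. We require that:

1. the total length is $2\mu$, with $\mu\ge5$ odd;
2. the total gain is zero;
3. every $\mathsf S$ step has positive gain, and no two $\mathsf T$ steps are adjacent.

Lay the word around $\mathbb Z_{2\mu}$, starting from a position of a prescribed parity. Let the height decrease by $g$ along each step, normalized to have minimum zero. Give the positions skipped by the $\mathsf S$ steps a height exceeding the initial energy, so that they are never visited.

By condition 3, the only unskipped positions within distance two of a position on the track are its predecessor and its successor. Hence the improving moves are exactly the following:

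- a dial crosses an $\mathsf S$ step forward;
- two dials of opposite parity each cross a $\mathsf T$ step, and their gains have positive sum.

A step $\mathsf T(g)$ can also be crossed *backward*, with gain $-g$, until the dial makes its next slide. The proofs below account for these backward moves.

## 4 Convergence time of the largest-gain dynamics

**Theorem 1.** For every $k\ge1$ there is a symmetric cycle game with $15k+5$ resources, at most $8k+2$ players and $O(k)$-bit coefficients, together with a state from which the largest-gain dynamics makes $20\cdot2^k-19$ moves.

*Proof.* We use dials $0,\dots,k$. Let $f=k+2$ and $g_i=k+1-i$, so that $f>g_0>\dots>g_k>0$. Define
$$w_0=2f+2g_0,\qquad w_i=2w_{i-1}+10f+6g_i,$$
$$a_i=w_k+(k-i)f,\qquad b_i=a_i-w_i\ge0.$$
Write $X_i(x)=\mathsf T(x)\,\mathsf S(f)\,\mathsf S(g_i)$. The track of dial $0$ is $X_0(-a_0)X_0(b_0)$, and the track of dial $i\ge1$ is
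$$X_i(-a_i)\,X_i(b_i)\,\bigl[X_i(a_{i-1}+f)\,X_i(f-b_{i-1})\bigr]^2 .$$
The lengths are $10$ and $30$, and the definition of $w_i$ makes the total gains zero. The track of dial $i$ starts at a position with the parity of $i$.

A dial is *waiting* at the start of its track. It is *paused* between the two slides of a word $X_i$, and *charged* if it is paused in $X_i(b_i)$. A paused dial cannot trade. Two waiting dials have no improving trade.

**Claim 1.** Suppose that dial $i$ is charged, all smaller dials are waiting, and all larger dials are paused. After $t_i=20\cdot2^i-19$ moves, dials $0,\dots,i$ are waiting and the others have not moved.

*Proof of Claim 1.* The best move is the slide of dial $i$. For $i=0$ this proves the claim, so let $i\ge1$.

In the exchange that follows, the $\mathsf T$ steps next to dials $i$ and $i-1$ have gain at most $a_{i-1}+f$ in either direction. A waiting dial $j\le i-2$ contributes $-a_j\le-(a_{i-1}+f)$, so it has no improving trade. The dynamics therefore continues as follows.

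1. Dials $i$ and $i-1$, which have opposite parities, trade with gain $f$.
2. Both make their slides of gain $f$. Undoing the trade has gain $-f$, and every other slide has gain less than $f$.
3. Dial $i-1$ slides with gain $g_{i-1}$, and then dial $i$ slides with gain $g_i$.
4. They trade again with gain $f$, and both make their slides of gain $f$.

After these nine moves, counting the first slide, dial $i-1$ is charged and dial $i$ is paused. By induction, all dials below $i$ are waiting again after $t_{i-1}$ further moves. The same $9+t_{i-1}$ moves are then repeated, and one last slide makes dial $i$ waiting. The total is $2t_{i-1}+19=t_i$. ∎

Start with dial $k$ charged and all the others waiting. After $t_k$ moves all dials are waiting, which is an equilibrium. Lemma 1 gives a game with $15k+5$ resources and $7k+2+\lceil k/2\rceil$ players. All heights are $2^{O(k)}$. ∎

## 5 Random dynamics and the complexity of PREDICTION

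The construction above relies on slides of small gain being postponed for exponentially long, which the random dynamics does not do. In this section we introduce a simple model of computation and simulate it under both dynamics. This gives the following results.

**Theorem 2.** For every $k\ge1$ there is a symmetric cycle game with $O(k^{13})$ players and resources, constructible in time polynomial in $k$, together with a state from which the random dynamics makes at least $2^k$ moves with probability at least $1-2^{-k}$.

**Theorem 3.** For symmetric cycle games, PREDICTION is PSPACE-complete under the largest-gain dynamics and PSPACE-hard under the random dynamics.

### 5.1 Broadcast programs

A *process* is a cyclic list of instructions with a designated starting instruction. Each instruction is either $\mathsf B_j$ (broadcast) or $\mathsf L_j$ (listen), where the *level* $j\ge0$ is written in unary. A *broadcast program* is a finite non-empty set of processes.

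The program runs in rounds. In a round, one process is at an instruction $\mathsf B_j$. This process advances by one instruction, and so does every process that is at some $\mathsf L_{j'}$ with $j'\le j$. The program halts when no process is at a broadcast instruction. It is *valid* if:

- at no time are two processes at broadcast instructions;
- every process has a listen instruction whose level exceeds the levels of all its broadcast instructions.

**Lemma 2.**

(i) For every $k\ge1$ there is a valid program that halts after exactly $2^{k+1}-1$ rounds. It has $k+1$ processes, each with one broadcast instruction and $O(k)$ listen instructions, and all its levels are $O(k)$.

(ii) For every language in PSPACE there is a polynomial-time map from inputs to valid programs, each with a marked instruction of one process. The program halts within $2^{\mathrm{poly}}$ rounds, and that process ends at the marked instruction if and only if the input is in the language.

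The proof is in the Appendix.

### 5.2 From processes to dials

Given a valid program, we use one dial for each process and one more, called the *idler*. Let $d$ be the number of dials. Each track is a sequence of *cells* of the form
$$(\text{slides})\ \ \mathsf T(-x)\ \ (\text{slides})\ \ \mathsf T(y),$$
and each cell starts at an odd position. We call $x$ the *price* of the cell and $y$ its *offer*.

A dial is *ready* just before $\mathsf T(-x)$ and *posted* just before $\mathsf T(y)$. Ready dials are odd and posted dials are even. A posted dial with offer $y$ and a ready dial with price $x$ can trade with gain $y-x$.

The idler has one cell. The cells of the other dials, and the slides in all cells, are specified in the next two subsections. If the length of a track is divisible by four, we repeat the last slide of its first cell.

Let $c$ be the largest number of cells in a dial. Let $U$ be one more than the largest total slide gain of a dial, and put $D_j=(4c)^{j+1}U$. There are four kinds of cells.

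| cell | price | offer |
|---|---|---|
| idler | $U$ | $0$ |
| plain | $-U$ | $2U$ |
| broadcast, level $j$ | $-U$ | $D_j+U$ |
| listen, level $j$ | $D_j$ | $2U$ |

Every offer exceeds the price of a plain or broadcast cell. Every offer but the idler's own exceeds the idler's price. The price of a listen cell of level $j$ is exceeded precisely by the broadcast offers of level at least $j$.

It remains to make the total gain of each track zero. Consider a process whose highest listen level is $J$. By validity, each of its cells has $x-y\ge-3D_{J-1}$, where $D_{-1}=U$. Hence
$$\sum_{\text{cells}}(x-y)\ \ge\ D_J-2U-3(c-1)D_{J-1}\ \ge\ U .$$
The idler also has $x-y=U$. So every track has negative total gain, and we bring the total to zero by increasing the gain of the slide that follows its first $\mathsf T$ step.

Initially the idler is posted, and every other dial is ready at the first cell of its starting instruction. Exactly one dial is even, and this remains so.

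### 5.3 Simulation by the largest-gain dynamics

Here every cell has the form
$$\mathsf S(6)\,\mathsf S(\pi)\,\mathsf T(-x)\,\mathsf S(6)\,\mathsf S(4)\,\mathsf T(y).$$
The idler has $\pi=3$. An instruction $\mathsf L_j$ becomes one listen cell of level $j$, with $\pi=2$. An instruction $\mathsf B_j$ becomes $d$ broadcast cells of level $j$, the first with $\pi=1$ and the others with $\pi=5$. A dial is *asleep* just before $\mathsf S(\pi)$.

**Lemma 3.** If the program is valid and halts, then the largest-gain dynamics ends with every process dial ready at the listen cell of its final instruction.

*Proof.* Prices and offers are multiples of $U>6$. So whenever the posted dial has an improving trade, it trades with a cheapest ready dial before any sleeping dial wakes.

After that trade, no backward move is improving. The newly even dial could step back only by undoing the trade, or by trading with a ready dial whose price is at least its own. Both traders therefore make their next slides, which have gain at least $6$. The newly odd dial then wakes if it has $\pi=5$, and after that the even dial becomes posted.

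Suppose now that the idler is posted and every other dial is ready at the first cell of its current instruction. If no process broadcasts, this is an equilibrium. Otherwise let $j$ be the level of the broadcast. The broadcaster trades with the idler, which falls asleep. The broadcaster then posts its $d$ offers in turn, and each is answered in one of two ways.

- If a ready listener of level at most $j$ remains, one such listener takes the offer and then posts $2U$. The broadcaster takes this offer with its next cell. The listener falls asleep at its next instruction, with $\pi\le2$.
- Otherwise no trade is improving. The idler wakes, since $3>2$, takes the offer and posts $0$. The broadcaster takes this offer if the current instruction has a cell left.

A move of gain at least $3$ is available throughout, so no dial with $\pi\le2$ wakes. There are at most $d-2$ listeners. Hence each listener of level at most $j$ advances exactly once, and the last offer is answered by the idler.

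At that point the broadcaster falls asleep at its next instruction and the idler posts $0$. The sleeping dials at listen instructions wake first. The next broadcaster, if there is one, wakes last. One round has been simulated and the initial situation is restored. ∎

### 5.4 Simulation by the random dynamics

Let $\sigma\ge d$ be an integer such that the program halts after $\tau<2^\sigma$ rounds. Put
$$\rho=20d^2\sigma,\qquad Q=\rho+1,\qquad I=Q^2,\qquad F=(Q+1)I.$$
Here every cell has the form
$$\mathsf S(1)\,\mathsf T(-x)\,\mathsf S(1)^\rho\,\mathsf T(y).$$
An instruction $\mathsf L_j$ becomes $I$ plain cells followed by one listen cell of level $j$. An instruction $\mathsf B_j$ becomes $F$ plain cells followed by $\rho$ broadcast cells of level $j$. The repeated broadcasts ensure that every intended listener is reached, and the plain cells ensure that none is reached twice.

**Lemma 4.** If the program is valid, then with probability at least $1-2^{-\sigma}$ the random dynamics makes at least $\tau$ moves and ends with every process dial ready at the listen cell of its final instruction.

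*Proof.* Call a configuration *quiet* if one dial, the *poster*, is posted and all the others are ready. A ready dial is *eligible* if its price is below the posted offer. The improving moves in a quiet configuration are the trades between the poster and an eligible dial. Hence a quiet configuration is an equilibrium exactly when the idler is the poster and all the other dials are at listen cells.

An *epoch* starts at a quiet configuration with such a trade. After this trade, the only possible improving moves are:

- the single slide that makes the former poster ready;
- the next slide of the even dial;
- as long as the even dial has not slid, a trade in which it steps back and a ready dial of smaller price steps forward.

The former poster cannot step back together with the even dial, because the price of the even dial remains below the offer that was posted.

The first even dial to slide *wins* the epoch, and we say that it *consumes* its cell. The price of this cell is below the posted offer. The winner needs at least $\rho$ slides to become posted. If the former poster has made its slide by then, the configuration is quiet again and the epoch ends. Otherwise the epoch *fails*, and we stop the analysis.

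Until a failure, each cycle contains at most one unhappy player, and she has exactly one improving move. Each improving move therefore has probability at least $1/d$. Conditionally on the past, an epoch fails with probability at most $(1-1/d)^\rho$. A given eligible dial wins with probability at least $1/d^2$, since it suffices that it trades and then slides.

Let $E=2Q^4(\tau+1)$. Call a run *good* if none of the first $E$ epochs fails and, within these epochs, each dial wins at least one of any $\rho$ successive epochs in which it is eligible. By a union bound over dials and starting epochs, a run is not good with probability at most
$$(d+1)E\,e^{-\rho/d^2}\ \le\ 4\sigma\,(21\sigma^3)^4\,2^\sigma e^{-20\sigma}\ \le\ 2^{24\sigma}e^{-20\sigma}\ \le\ 2^{-\sigma}.$$
Here we used $2\le d\le\sigma$.

Fix a good run. The *current cell* of a dial is the next cell it has to consume. At most one cell is consumed per epoch. On the other hand, a current plain or broadcast cell is consumed within $Q$ epochs. Indeed, the dynamics cannot stop while such a cell is current, and until its dial wins, that dial is eligible in every epoch except possibly the first.

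We show by induction that each round of the program begins at a quiet configuration with the following properties.

(a) The current cell of each process dial belongs to its current instruction.

(b) The posted offer is not a broadcast offer.

(c) The broadcaster, if any, has consumed at most $I$ cells of its instruction.

These hold initially. Let the broadcast have level $j$, and let the broadcaster consume its broadcast cells in epochs $t_1<\dots<t_\rho$.

By (c), at least $F-I=QI$ epochs of this round precede $t_1$. During them no broadcast offer is posted, so no listen cell is consumed. Every listener consumes its remaining plain cells within these epochs, and is thus at its listen cell by epoch $t_1$.

The broadcast offers are posted in epochs $t_1+1,\dots,t_\rho+1$. A listener of level at most $j$ is eligible in each of them until it wins, so it consumes its listen cell. A listener of higher level cannot do so.

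From $t_1+1$ to $t_\rho+1$ there are at most $(\rho-1)Q+1\le I$ epochs, and every instruction begins with at least $I$ plain cells. So a dial that completes its instruction in this interval consumes only plain cells during the rest of it. At the end of epoch $t_\rho+1$, properties (a)–(c) hold for the next round.

A round takes at most $Q(F+\rho)+1\le2Q^4$ epochs. After the last round no broadcast offer is posted again. Within $QI$ epochs the current cell of every process dial is its listen cell, and after at most one more epoch the idler is the poster. This is the claimed equilibrium. It is reached after at least $\tau$ and at most $E$ epochs. ∎

*Proof of Theorem 2.* Apply Lemma 4 to the program of Lemma 2(i), with $\sigma=d=k+2$. Then $\rho=O(k^3)$. Each of the $k+2$ dials has $O(F+kI)=O(k^9)$ cells, each of length $O(\rho)$. Lemma 1 gives the game. ∎

*Proof of Theorem 3.* Apply Lemma 3, or Lemma 4 with a suitable polynomial $\sigma$, to the program of Lemma 2(ii). All tracks have polynomial length, and all gains have polynomially many bits. Let $r^+$ be the ready position of the listen cell of the marked instruction. In the game of Lemma 1, resource $r$ has congestion two exactly when its dial is at $r^+$. This proves hardness for both dynamics. The largest-gain dynamics can be simulated in polynomial space, which gives completeness. ∎

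## 6 Improving sequences with two types of players

We now show that a second strategy set makes the lower bound independent of the order of moves.

**Theorem 4.** For every $k\ge1$ there is a cycle game with two types, $81k+27$ resources, at most $41k+14$ players and $O(k)$-bit coefficients, together with a state from which every improving sequence to an equilibrium has length at least $2^k$.

*Proof.* Color every edge in the game of Lemma 1 with $0$ or $1$, and restrict each player to the color of her initial edge. The two edges spanned by a slide, and the two edges crossed in a trade, must now have the same color. Nothing else changes.

**The tracks.** We use dials $0,\dots,k$, and the track of dial $i$ starts at a position of parity $c_i=i\bmod2$. A *label* $(c,x)$ has a color $c$ and a level $x$. It stands for a $\mathsf T$ step across an edge of color $c$. The gain of this step is $1-x$ if it starts at parity $c$, and $1+x$ otherwise.

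Put $w_0=33$, $w_i=2w_{i-1}+99$ and $a_i=2w_k(k-i)$. We define two words of labels, both said to have *index* $i$.

- $\mathrm{Ret}_i$ has colors $c_ic_i$, both at level $a_i$.
- $\mathrm{Call}_i$ has colors $c_ic_i\ 010\ 010\ c_ic_i$. Its fourth label if $i$ is even, or its seventh if $i$ is odd, has level $a_i+w_i$. The other nine have level $a_i$.

Dial $0$ carries the word $\mathrm{Call}_0\,\mathrm{Ret}_0$. Dial $i\ge1$ carries
$$\mathrm{Call}_i\,(\mathrm{Call}_{i-1}\,\mathrm{Ret}_{i-1})^2\,\mathrm{Ret}_i .$$

A track goes twice around its cycle, so the colors of the two laps must agree. For $i\ge1$, the word consists of six blocks $010$ and nine monochromatic pairs. Cut it after the third block. Both halves reduce to $(010)^3$ when their pairs are deleted.

Build the cycle from monochromatic paths as follows. Take a path of three edges for each letter of $(010)^3$. For each pair of either half, insert a path of six edges at the corresponding place before, between or after the blocks. The cycle has $27+54=81$ edges. In each lap, the track crosses a three-edge path by $\mathsf{TS}$. It crosses a six-edge path by $\mathsf{TSTS}$ if the pair belongs to that lap, and by $\mathsf{SSS}$ otherwise. Dial $0$ is built in the same way, with one block per lap and $27$ edges.

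Give every slide gain $1$. Dial $i\ge1$ has $36+63=99$ steps, and dial $0$ has $12+21=33$. The levels in $\mathrm{Ret}_i$ cancel. Those in $\mathrm{Call}_i$ contribute $-w_i$ to the total gain of dial $i$ and $+w_i$ to that of dial $i+1$. By the definition of $w_i$, every track has total gain zero.

**The schedule.** Start dial $k$ just after $\mathrm{Call}_k$, and the other dials at the beginning of their tracks. Let $Z_0$ be empty and let
$$Z_i=(\mathrm{Call}_{i-1}\,Z_{i-1}\,\mathrm{Ret}_{i-1})^2 .$$
Read a label of index $i$ as a forward trade between dials $i$ and $i+1$, which has gain $2$. We claim that, after any prefix of $Z_k$ and any slides, no trade other than the next one in $Z_k$ is improving.

Between two of its trades, a dial has at most two *options*: to cross its next label forward, or its previous label backward. Call an option *negative* if its color equals the current parity of the dial, and *positive* otherwise. At level $x$, a negative option has gain $-x\pm1$ and a positive one has gain $x\pm1$, with $+1$ for forward options. A trade combines a negative and a positive option of the same color. Distinct levels differ by more than $2$. So the trade is improving only if the positive option has the higher level, or if the levels are equal and both options are forward. Note that every level of index $i$ exceeds every level of index $i+1$.

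Suppose first that a word of index $i$ is in progress. Dials below $i$ have only negative options, of index less than $i$. Dials above $i+1$ have only positive options, of index greater than $i$. None of these dials has an improving trade. Dials $i$ and $i+1$ share their previous label and their next label. Within a word, consecutive labels of the same color have the same level. Hence only the scheduled trade is improving.

Suppose next that no word is in progress. Let $e$ be the smallest index for which $\mathrm{Call}_e$ has been made and the matching $\mathrm{Ret}_e$ has not, counting $\mathrm{Call}_k$ as made. A dial $j<e$ has only negative options of index $j$. A dial $j>e$ has only positive options of index $j-1$. Each option of dial $e$ is negative of index $e$ or positive of index $e-1$.

A positive option can therefore have a higher level than a negative one only if their indices are $e-1$ and $e$. Their colors are then $c_{e-1}\ne c_e$, so they cannot be combined. Two forward options of equal level and opposite sign must include that of dial $e$, and they form the scheduled trade. This proves the claim.

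While $Z_k$ is unfinished, either one of the two dials of the next trade can slide, or that trade is available. So every improving sequence to an equilibrium performs all of $Z_k$, which contains $2^k$ copies of $\mathrm{Call}_0$. The bounds on the size of the game follow from Lemma 1. ∎

## 7 Conclusion

For non-decreasing latencies, minimizing the potential of a symmetric game is polynomial up to size two [3]. We have shown that the largest-gain and random dynamics are already slow at size two, and that their outcomes are PSPACE-hard to predict, even with affine latencies.

The main remaining question is whether every state of a symmetric game of size two admits a polynomially short improving sequence to an equilibrium. By Theorem 4, such a result could not extend to two types. Our constructions also use the constant terms of the affine latencies, so they leave open the case of linear latencies.

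## References

[1] H. Ackermann and H. Röglin. On the convergence time of the best response dynamics in player-specific congestion games. arXiv:0805.1130, 2008.

[2] H. Ackermann, H. Röglin and B. Vöcking. On the impact of combinatorial structure on congestion games. *Journal of the ACM* 55(6), 2008.

[3] V. Bilò, A. Fanelli, L. Gourvès, C. Tsoufis and C. Vinci. Minimizing Rosenthal's potential in monotone congestion games. arXiv:2408.11489, 2024.

[4] S. Chien and A. Sinclair. Convergence to approximate Nash equilibria in congestion games. *Games and Economic Behavior* 71(2), 2011.

[5] A. Fabrikant, C. Papadimitriou and K. Talwar. The complexity of pure Nash equilibria. *STOC*, 2004.

[6] J. Fearnley and R. Savani. The complexity of the simplex method. *STOC*, 2015.

[7] O. Friedmann, T. D. Hansen and U. Zwick. Subexponential lower bounds for randomized pivoting rules for the simplex algorithm. *STOC*, 2011.

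[8] S. Heimann, H. P. Hoang and S. Hougardy. Closing all-exp gaps in local search for the Traveling Salesman Problem and Maximum Constraint Assignment. arXiv:2610.31513, 2026.

[9] S. Ieong, R. McGrew, E. Nudelman, Y. Shoham and Q. Sun. Fast and compact: a simple class of congestion games. *AAAI*, 2005.

[10] L. Michel and A. Scott. Superpolynomial smoothed complexity of 3-FLIP in Local Max-Cut. arXiv:2310.19594, 2023.

[11] B. Monien and T. Tscheuschner. On the power of nodes of degree four in the local Max-Cut problem. *CIAC*, 2010.

[12] R. W. Rosenthal. A class of games possessing pure-strategy Nash equilibria. *International Journal of Game Theory* 2, 1973.

## A Appendix

### A.1 Missing proof of Section 5

*Proof of Lemma 2.* (i) For $j=3,\dots,k+3$, let process $P_j$ be
$$\mathsf L_{j-1}\mathsf L_{j-2}\cdots\mathsf L_3\ \mathsf B_j\ \mathsf L_{j+1},$$
started at its first instruction. In particular, $P_3=\mathsf B_3\mathsf L_4$. Define words of levels by $W_3=3$ and $W_j=W_{j-1}\,j\,W_{j-1}$.

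By induction on $j$, the list $\mathsf L_j\cdots\mathsf L_3$, exposed to broadcasts with levels $W_j$, is completed exactly at the last letter. The word $W_{k+3}$ consists of copies of $W_j$ separated by single letters larger than $j$. In each copy, $P_j$ thus reaches its broadcast just before the letter $j$. It then waits at $\mathsf L_{j+1}$ until the next separator.

So, along $W_{k+3}$, process $P_j$ is at its broadcast precisely when the next letter is $j$. The program is therefore valid, broadcasts $W_{k+3}$, and halts. This word has $2^{k+1}-1$ letters. It begins and ends with $3$, and its $2^k$ letters $3$ alternate with larger ones.

(ii) Consider a list $\Pi$ of assignments $z:=a\wedge b$, where $z$ is a variable and $a,b$ are literals of two other distinct variables. Assume that every variable is assigned at least once. Start with all variables equal to $0$ and execute $\Pi$ exactly $2^k$ times, with $k$ given in unary. Deciding whether a given variable ends at $1$ is PSPACE-hard, by the following standard reduction.

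Encode the configurations of a polynomial-space machine by $k$ bits. Choose the encoding so that the initial configuration is zero, halting configurations are fixed points, and one bit records acceptance. Let $\Pi$ evaluate a circuit for one step, with one variable per gate, and copy the result back. Three extra variables, each assigned the conjunction of the other two, stay at $0$. They provide the constants needed for copying.

We now simulate $\Pi$. Replace each assignment by the two *operations* $z:=a\wedge b$ and $\bar z:=\bar a\vee\bar b$. Each operation occupies a *frame* of eleven rounds, numbered $0,\dots,10$. Keep the processes of part (i), but insert at the start of $P_3$, once for each operation, the block
$$\mathsf B_0\mathsf B_0\mathsf B_2\ \mathsf L_0^4\ \mathsf B_0\mathsf B_1\mathsf B_0\mathsf B_1 .$$
The processes $P_j$ with $j\ge4$ ignore levels below $3$.

Add one process for each literal. Its list has one block for each operation, followed by a final $\mathsf L_0^2$. For an operation with operands $a,b$ and target $u$, the blocks are as follows.

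| literal | block |
|---|---|
| $a$ | $\mathsf L_0^3\,\mathsf B_1\,\mathsf L_0^7$ |
| $\bar a$ | $\mathsf L_0^3\,\mathsf B_0\,\mathsf L_0^7$ |
| $b$ | $\mathsf L_0^4\,\mathsf B_1\,\mathsf L_0^6$ |
| $\bar b$ | $\mathsf L_0^4\,\mathsf B_0\,\mathsf L_0^6$ |
| $u$, for $\wedge$ | $\mathsf L_2\,\mathsf L_1\,\mathsf L_0^3\,\mathsf L_1\,\mathsf L_0^2$ |
| $u$, for $\vee$ | $\mathsf L_2\,\mathsf L_1^2\,\mathsf L_0^3\,\mathsf L_1\,\mathsf L_0^2$ |
| any other | $\mathsf L_0^{11}$ |

Values are stored as delays. The invariant is that a literal $v$ of value $x_v\in\{0,1\}$ reaches its block just before round $2x_v$ of the frame. To establish it, start the literals of value $0$ at the beginning of their lists, and those of value $1$ at the beginning of their final $\mathsf L_0^2$.

In a frame, $P_3$ broadcasts in every round except $3,\dots,6$. The literals $a,\bar a$ share rounds $3$ and $5$, and $b,\bar b$ share rounds $4$ and $6$. So each round has exactly one broadcaster. Among rounds $3,\dots,6$, those of level one are $3+2x_a$ and $4+2x_b$. Every literal other than the target advances in every round and keeps its delay.

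The target passes $\mathsf L_2$ in round $2$, whatever its old value. It completes the following $\mathsf L_1$ or $\mathsf L_1^2$ in round $3$ or $4$ if the result of the operation is $0$, and in round $5$ or $6$ if the result is $1$. After $\mathsf L_0^3$, it passes its last $\mathsf L_1$ in round $8$ or round $10$, respectively. Two rounds later it has finished its block, with the delay that encodes the result.

Between two executions of $\Pi$ there are exactly two rounds, one of level $3$ and one of a higher level. The final $\mathsf L_0^2$ accounts for them. The invariant is therefore maintained, and the program halts after $2^k(22|\Pi|+2)-1$ rounds. At that time a literal is at the last instruction of its list if its value is $0$, and at the third from last if its value is $1$. Mark the latter instruction for the output variable.

Finally, every literal is the target of some operation. Its list thus contains $\mathsf L_2$, while its broadcasts have level at most $1$. Hence the program is valid. ∎
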